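\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\palg}{p_{\mathrm{alg}}}
\newcommand{\ploc}{\pi^{\mathrm{loc}}}
\newcommand{\Wu}{W_{\mathrm u}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Parallel Decoding for Masked Diffusion Models\\ under Standard Pretraining}
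\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion models are pretrained on uniformly random masks, but the schedules that provably decode mixing sources in few steps query masks of exponentially small training weight. Their guarantees therefore need a denoiser that is exact or retrained for the schedule. We remove this requirement. We construct a random schedule that commits only well-separated positions together, yet makes every query at most $1+\eta$ times as often as pretraining does. For \emph{every} source and \emph{every} denoiser, its KL error is at most $1+\eta$ times the sum of two ELBO gaps: that of the denoiser and that of the best local denoiser. For length-$N$ sequences under conditional mixing with correlation length $\tau_c$, the second gap is negligible with $O(\eta^{-1}\log N\,(\tau_c+\log\log N))$ steps. We prove that the order $\log N\,(\tau_c+\log\log N)$ is optimal, even among adaptive randomized strategies that know the source. The $\log\log N$ term is caused by learning error alone: on a seven-symbol source that an exact denoiser decodes in $O(\log N)$ steps, there is a denoiser whose ELBO gap every $T$-step strategy amplifies by $\exp(\Omega(\log N\log\log N/T))$. The construction also gives $O(\log^2N)$ steps for observable hidden Markov sources with arbitrary transitions, including sources with power-law mutual information.
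\end{abstract}

\section{Introduction}

A masked diffusion model (MDM) is trained once, by minimizing a negative evidence lower bound (ELBO) on uniformly random masks \citep{sahoo,shi}, and is then decoded with a schedule chosen afterwards. One would like a small pretraining loss to imply accurate generation in few steps. Existing theory supplies each half separately. A uniformly random order queries the denoiser on the training masks, but it commits neighboring tokens together, and a fixed random order needs $\Omega(N)$ steps on a two-state Markov chain \citep[Corollary~2]{sheriff}. A dilated schedule keeps simultaneous commits apart, and \citet{sheriff} proves an end-to-end bound for it in $O(\tau_c\log N)$ steps under conditional mixing. That bound assumes training on the schedule's own masks and explicitly excludes a model trained under a different masking law. The exclusion is necessary: a denoiser with an exponentially small ELBO gap can fail under dilated decoding (Remark~\ref{rem:dilated}).

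We show that one schedule can have both properties. The learning error depends only on the joint law of a mask and \emph{one} committed position, while separation concerns \emph{pairs} of committed positions. This leaves enough freedom to make the commits repel each other while the masks keep their training law. Our results are as follows.
\begin{itemize}
\item \emph{Schedule}: there is an explicit schedule with $O(\eta^{-1}(w+\log N\log(ew)))$ steps whose simultaneous commits are more than $w$ apart and whose query weights are at most $1+\eta$ times the pretraining weights. It extends to separation by visible tokens and to bounded-degree graphs (Theorem~\ref{thm:schedule}).
\item \emph{End-to-end}: with no assumption on the source or the architecture, the sampling error is at most $1+\eta$ times the sum of the ELBO gaps of the denoiser and of the best local denoiser (Theorem~\ref{thm:endtoend}).
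\item \emph{Optimality}: under conditional mixing, $\Theta(\log N(\tau_c+\log\log N))$ steps are necessary and sufficient for a vanishing ELBO gap to imply a vanishing sampling error (Theorem~\ref{thm:lower}, Corollary~\ref{cor:optimal}).
\end{itemize}
The appendix contains the full proofs.

\section{Related work}

\paragraph{Random orders.} \citet{lavenant} and \citet{chen} characterize the error of uniformly random orders, and \citet{wucai} combine such orders with statistical guarantees for transformers. The step bounds of \citet{chen} scale with the total or dual total correlation, both of which are linear in $N$ for a nondegenerate Markov chain. We use the split into learning and factorization error found in these works and in \citet{benhamu}.

\paragraph{Separated schedules.} Dilated and bisection schedules are studied by \citet{luxembourg,bansal,wen,sheriff}. Their guarantees assume exact conditionals, accuracy on the visited masks, or training on those masks. \citet{shih} and \citet{kim} address the mismatch by changing the training masks, whereas we change only the decoder. If the denoiser reads only a window, a random order can be parallelized by following its dependency graph, as in \citet{blelloch}. That method preserves the mask near each target but distorts the whole mask, so it does not apply to a network with global attention.

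\paragraph{Lower bounds.} \citet{wen} prove depth lower bounds for deterministic adaptive rules. These need not extend to the output law of a randomized strategy \citep{lijinwei}. Ours hold for that law and in total variation. Parity constraints are a familiar obstacle to parallel decoding \citep{zhang}, and Theorem~\ref{thm:lower}(b) counts collisions in the spirit of \citet{wen}. The amplification of learning error in Theorem~\ref{thm:lower}(a) is, to our knowledge, new.

\paragraph{Techniques.} Dividing an acceptance probability by the probability of being unblocked is an idea from online contention resolution \citep{alaei,ezra}, where it fixes one-element marginals. We condition that probability on the output so far, which fixes the entire law of the new mask. For hidden Markov sources we use the filter stability theorem of \citet{golowich}.

\section{Masked diffusion and local denoisers}

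Let $\pi$ be a distribution on $\cV^N$, with $\cV$ finite and $N\ge3$. Stationarity is not assumed. A \emph{denoiser} $f$ maps a visible set $z\subseteq[N]$, its tokens $x_z$ and a position $i\notin z$ to a distribution $f(\cdot\mid i,z,x_z)$ on $\cV$. We write $z+i$ and $z-i$ for adding and removing a position. Logarithms are natural.

\paragraph{Objective} The excess of $f$ at the query $(i,z)$ and the pretraining weight of that query are
\begin{equation}\label{eq:weights}
\begin{gathered}
e_f(i,z)=\E_{x\sim\pi}\KL\big(\pi(x_i\in\cdot\mid x_z)\,\Vert\, f(\cdot\mid i,z,x_z)\big),\\
\Wu(i,z)=\int_0^1\beta_p(z)\,dp,\qquad \beta_p(z)=p^{|z|}(1-p)^{N-1-|z|}.
\end{gathered}
\end{equation}
Thus $\Wu(i,z)$ is the probability that $z$ is the set preceding $i$ in a uniformly random order. The \emph{ELBO gap}
\[
\Gap(f)=\sum_{i}\sum_{z\not\ni i}\Wu(i,z)\,e_f(i,z)
\]
is the expected continuous-time negative ELBO minus the entropy of $\pi$ \citep{ou}. It equals $N$ times the per-token excess risk under uniform masking.

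\paragraph{Sampler} A \emph{$T$-step strategy} builds a chain $\emptyset=z_0\subseteq z_1\subseteq\dots\subseteq z_T=[N]$. It chooses each commit set $S_t=z_t\setminus z_{t-1}$ from the history and a random seed. The tokens $x_i$, $i\in S_t$, are then drawn independently from $f(\cdot\mid i,z_{t-1},x_{z_{t-1}})$. The output law, averaged over the seed, is $\palg$. A \emph{schedule} is a strategy whose chain depends on the seed alone.

\paragraph{Locality} A \emph{neighborhood rule} selects a set $\cN(i,z)\subseteq z-i$. We use two kinds.
\begin{itemize}
\item The \emph{$(w,K)$-rule}, for integers $1\le K\le w\le N$, selects $j\in z-i$ if $|j-i|\le w$ and fewer than $K$ elements of $z$ lie strictly between $i$ and $j$. For $K=w$ it selects the visible tokens in a window. For $w=N$ it selects the $K$ nearest visible tokens on each side.
\item The \emph{graph rule}, for a graph on $[N]$ of maximum degree $\Delta\ge1$, selects the neighbors of $i$ in $z$.
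\end{itemize}
The \emph{local denoiser} $\ploc$ predicts $\pi(x_i\in\cdot\mid x_{\cN(i,z)})$. It has the smallest gap among denoisers that read only the selected tokens, and its excess is
\begin{equation}\label{eq:locexcess}
e_{\ploc}(i,z)=H(x_i\mid x_{\cN(i,z)})-H(x_i\mid x_z).
\end{equation}
It appears only in the analysis. The sampler never evaluates it.

\paragraph{Sources with a small local gap} The first family is the one introduced by \citet{sheriff}.

\begin{assumption}[Conditional mixing]\label{ass:cm}
There are $\tau_c>0$ and $C_0\ge1$ such that, for all integers $d\ge0$, all $i\notin z$, and all $A\subseteq z$ whose elements are more than $d$ away from $i$,
\[
\E_{x\sim\pi}\TV\big(\pi(x_i\in\cdot\mid x_z),\pi(x_i\in\cdot\mid x_{z\setminus A})\big)\le C_0e^{-d/\tau_c}.
\]
\end{assumption}

\begin{proposition}[Mixing sources]\label{prop:cm}
Under Assumption~\ref{ass:cm}, for $\eps\in(0,1]$ the $(w,w)$-rule has $\Gap(\ploc)\le\eps$ for some $w=O(1+\tau_c\log(C_0N|\cV|/\eps))$.
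\end{proposition}

The second family need not mix at all. A hidden Markov source with finite state space $\cH$ is \emph{$\gamma$-observable} if its emission matrix $\mathsf O$ satisfies $\|\mathsf O^\top(u-u')\|_1\ge\gamma\|u-u'\|_1$ for all distributions $u,u'$ on $\cH$.

\begin{proposition}[Observable hidden Markov sources]\label{prop:hmm}
For a $\gamma$-observable source with arbitrary transition kernels and $\eps\in(0,1]$, the $(N,K)$-rule has $\Gap(\ploc)\le\eps$ for some $K=O(\gamma^{-4}\log(N|\cH|/\eps))$. For a first-order Markov source, the $(N,1)$-rule has $\Gap(\ploc)=0$.
\end{proposition}

\section{Decoding on the training masks}

\begin{remark}[Pretraining does not control dilated decoding]\label{rem:dilated}
A dilated schedule commits one residue class per step. If it has at least two steps, it visits a fixed set $z$ with $N/4\le|z|\le3N/4$, whose total weight is $\sum_i\Wu(i,z)=\binom N{|z|}^{-1}\le2^{-N/4}$. Let $\pi$ be uniform on bits, and let $f$ be exact except at $z$, where it predicts $1$ with probability $1-e^{-N}$. Then $\Gap(f)\le N2^{-N/4}$, while $\KL(\pi\Vert\palg)\ge N/2-\log2$.
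\end{remark}

We therefore ask for two properties.

\begin{definition}
A schedule is \emph{separated} for a neighborhood rule if, on every run, $S_t\cap\cN(i,z_t)=\emptyset$ for all $t$ and $i\in S_t$. It is \emph{$(1+\eta)$-covered} if, for all $i\notin z$, both
\[
W^-(i,z)=\Prob(\exists t:\ i\in S_t,\ z_{t-1}=z)\quad\text{and}\quad W^+(i,z)=\Prob(\exists t:\ i\in S_t,\ z_t=z+i)
\]
are at most $(1+\eta)\Wu(i,z)$.
\end{definition}

Committing one position per step in uniformly random order is separated and has $W^\pm=\Wu$, but takes $N$ steps. A slack of $\eta$ allows exponentially fewer.

\begin{theorem}[Separated and covered schedules]\label{thm:schedule}
For every $\eta\in(0,1]$ there is a separated, $(1+\eta)$-covered schedule with
\begin{enumerate}[(a),nosep]
\item $T=O\big(\eta^{-1}[K\log(ew/K)+\log N\log(ew)]\big)$ steps for the $(w,K)$-rule;
\item $T=O(\eta^{-1}\Delta\log N)$ steps for the graph rule.
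\end{enumerate}
The constants are absolute. The schedule in (a) can be drawn with $O(NKT)$ expected arithmetic operations.
\end{theorem}

\emph{Proof sketch.} Let $\mu_p$ be the law of a set containing each position independently with probability $p$. One step turns $Z\sim\mu_p$ into $Y=Z\cup S$ with law essentially $\mu_{p+\delta}$. It scans from left to right and calls $i$ \emph{free} if no earlier element of $S$ is in its neighborhood. A free masked position joins $S$ with probability
\[
\frac{\delta}{1-p}\cdot\frac1{\Prob(i\text{ is free}\mid Y\cap[i-1])}.
\]
Given $Y\cap[i-1]$, the two occurrences of freeness cancel, so $i$ lies in $Y$ with probability exactly $p+\delta$. A switching argument shows that the denominator is $1-O(\eta)$ unless $Y$ has an overloaded neighborhood. We take $\delta$ as large as typical loads allow and reject the rare overloaded runs. A random offset of the time grid turns the sum over steps into the integral in \eqref{eq:weights} (Appendices~\ref{app:sweep} and~\ref{app:schedule}).

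Rejection happens before any token is generated and costs no denoiser calls.

\section{End-to-end guarantees}

\begin{theorem}[Pretraining loss controls parallel decoding]\label{thm:endtoend}
For every source $\pi$ and every denoiser $f$, the schedules of Theorem~\ref{thm:schedule} satisfy
\[
\KL(\pi\Vert\palg)\le(1+\eta)\big(\Gap(f)+\Gap(\ploc)\big).
\]
The same bound holds for the expected KL of a chain that is drawn once and then fixed.
\end{theorem}

\emph{Proof sketch.} The learning error is the excess of $f$ weighted by $W^-$. By separation, the factorization error is at most the excess of $\ploc$ weighted by $W^+$. Coverage bounds both weights (Appendix~\ref{app:endtoend}).

\begin{corollary}[Few-step decoding without retraining]\label{cor:upper}
Let $\eta,\eps\in(0,1]$. One schedule achieves $\KL(\pi\Vert\palg)\le(1+\eta)\Gap(f)+\eps$ for all denoisers $f$ and
\begin{enumerate}[(i),nosep]
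\item all sources satisfying Assumption~\ref{ass:cm}, in $O\big(\eta^{-1}[\tau_c\log(C_0N|\cV|/\eps)+\log N\log\log N]\big)$ steps;
\item all $\gamma$-observable hidden Markov sources, in $O\big(\eta^{-1}\gamma^{-4}\log(N|\cH|/\eps)\log N\big)$ steps;
\item all first-order Markov sources, in $O(\eta^{-1}\log^2N)$ steps, even with $\eps=0$.
\end{enumerate}
\end{corollary}

Any learning guarantee for the standard objective now composes with parallel decoding. For example, \citet[Theorem~1]{sheriff} gives $\Gap(\hat f)\le N\eps'$ with high probability for a masked cross-entropy minimizer on stationary mixing sources. Part (i) then gives error $(1+\eta)N\eps'+\eps$ from the same training run. Theorem~\ref{thm:endtoend} also needs locality only on average over Bernoulli masks, whereas Assumption~\ref{ass:cm} takes a supremum over all masks.

\begin{remark}[Power-law mutual information]
Fix $\alpha>0$ and consider the stationary chain on $\{1,\dots,\lceil\log_2N\rceil+2\}$ that in state $m$, with probability $2^{-m}$, redraws its state $m'$ with probability proportional to $2^{-(1+\alpha)m'}$. Its stationary law is proportional to $2^{-\alpha m}$. For $d<N$, the state with $2d\le2^m<4d$ has mass $\Theta(d^{-\alpha})$ and persists for $d$ steps with probability at least $1/2$. Pinsker's inequality for large $d$, and data processing for small $d$, give $I(x_1;x_{1+d})=\Omega(d^{-\alpha})$. Constant-spacing dilated decoding therefore needs $\Omega(N^{1/(1+\alpha)})$ steps \citep[Remark~1]{sheriff}, while part (iii) needs $O(\log^2N)$. Bisection is also fast here, but its masks are not covered by pretraining.
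\end{remark}

\section{Lower bounds}

At fixed $\eta$, Corollary~\ref{cor:upper}(i) uses $O(\log N\log\log N)$ more steps than dilated decoding. Both of its terms are necessary. The strategies below may be adaptive and randomized, and may depend on $\pi$ and $f$.

\begin{theorem}[Fast decoding amplifies learning error]\label{thm:lower}
The following hold for all sufficiently large $N$.
\begin{enumerate}[(a)]
\item There is a stationary source on seven symbols, the same for all $N$, that satisfies Assumption~\ref{ass:cm} with $(\tau_c,C_0)=(1,2)$ and has the following property. For every $\zeta\in(0,N^{1/4}]$ there is a denoiser $f$ with $\Gap(f)=\zeta$ such that every $T$-step strategy with $T\ge\log\log N$ has
\[
\KL(\pi\Vert\palg)\ge\Gamma:=(1-N^{-0.1})\,\zeta\,\exp\Big(\frac{\log N\log\log N}{256\,T}\Big)
\]
and $\TV(\pi,\palg)\ge1-e^{-\Gamma}-N^{-2}$.
\item For $1\le\tau_c\le N^{1/5}$ there is a stationary source with $|\cV|\le N$ that satisfies Assumption~\ref{ass:cm} with $C_0=1$, on which every strategy with the exact denoiser and $T<\lfloor(\tau_c/8)\log N\rfloor$ steps has $\TV(\pi,\palg)\ge1-\exp(-N^{0.1})$.
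\end{enumerate}
\end{theorem}

\emph{Proof sketch for (a).} The source contains parity-checked words of every length. A strategy must finish almost every word with a single commit, or it violates a parity. At visible density $p$, typical masks expose polynomially many words of length $k\asymp\log N/\log(1/p)$, and their number is proportional to $p^k$. A step from $p$ to $p'$ thus makes about $(p'/p)^k$ times as many word-finishing queries at density at most $p$ as pretraining does. The denoiser places its errors on these queries and on atypical masks. To avoid amplification, the strategy must advance $\log p$ by $O(1/k)$ per step, and $\int k\,d\log p\asymp\log N\log\log N$ (Appendix~\ref{app:lower}).

\begin{corollary}[Optimal step count]\label{cor:optimal}
Let $1\le\tau_c=\tau_c(N)\le N^{1/5}$, and consider sources with $|\cV|\le N$ that satisfy Assumption~\ref{ass:cm} with $C_0=2$. Call a budget $T(N)$ \emph{sufficient} if, for every sequence of such sources and denoisers with $\Gap(f)\to0$, some $T(N)$-step strategies have $\TV(\pi,\palg)\to0$. There is a sufficient budget of order $\log N(\tau_c+\log\log N)$, and every sufficient budget is $\Omega(\log N(\tau_c+\log\log N))$.
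\end{corollary}

At fixed $\tau_c\ge1$ the dependence on $\eta$ is also optimal. Taking $\zeta=N^{1/4}$ shows that the guarantee $(1+\eta)\Gap(f)+1$ requires $\Omega(\eta^{-1}\log N\log\log N)$ steps for $N^{-0.1}\le\eta\le1$. With exact conditionals, the source in (a) needs only $O(\log N)$ dilated steps \citep[Corollary~1]{sheriff}.

\section{Discussion}

The standard pretraining loss controls few-step generation for any denoiser, provided the source is well predicted from local context. Under conditional mixing, dispensing with retraining costs an additive $\Theta(\log N\log\log N)$ steps. These results are asymptotic: the constants are not optimized and we have run no experiments. The graph schedule is an existence result, since we give an efficient implementation only for sequences. The lower bounds concern samplers that draw from the denoiser as given and never revise a token. Whether remasking removes the $\log\log N$ term remains open.

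\begin{thebibliography}{99}\small
\bibitem[Alaei(2014)]{alaei} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM J. Comput.}, 2014.
\bibitem[Audenaert(2007)]{audenaert} K. Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A}, 2007.
\bibitem[Bansal et al.(2026)]{bansal} V. Bansal, C. Cho, S. Kumar, S. Sanghavi, and P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.
\bibitem[Ben-Hamu et al.(2025)]{benhamu} H. Ben-Hamu, I. Gat, D. Severo, N. Nolte, and B. Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. arXiv preprint, 2025.
\bibitem[Blelloch et al.(2012)]{blelloch} G. Blelloch, J. Fineman, and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. \emph{SPAA}, 2012.
\bibitem[Chen et al.(2025)]{chen} S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
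\bibitem[Ezra et al.(2020)]{ezra} T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. \emph{EC}, 2020.
\bibitem[Golowich et al.(2022)]{golowich} N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
\bibitem[Kim et al.(2026)]{kim} J. Kim, J. Geuter, D. Alvarez-Melis, S. Kakade, and S. Chen. Stop training for the worst: Progressive unmasking accelerates masked diffusion training. arXiv:2602.10314, 2026.
\bibitem[Lavenant and Zanella(2025)]{lavenant} H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.
\bibitem[Li et al.(2026)]{lijinwei} D. Li, B. Jin, and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.
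\bibitem[Luxembourg et al.(2025)]{luxembourg} O. Luxembourg, H. Permuter, and E. Nachmani. Plan for speed: Dilated scheduling for masked diffusion language models. arXiv preprint, 2025.
\bibitem[Ou et al.(2025)]{ou} J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. \emph{ICLR}, 2025.
\bibitem[Sahoo et al.(2024)]{sahoo} S. Sahoo et al. Simple and effective masked diffusion language models. \emph{NeurIPS}, 2024.
\bibitem[Sheriff(2026)]{sheriff} F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.
\bibitem[Shi et al.(2024)]{shi} J. Shi, K. Han, Z. Wang, A. Doucet, and M. Titsias. Simplified and generalized masked diffusion for discrete data. \emph{NeurIPS}, 2024.
\bibitem[Shih et al.(2022)]{shih} A. Shih, D. Sadigh, and S. Ermon. Training and inference on any-order autoregressive models the right way. \emph{NeurIPS}, 2022.
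\bibitem[Wen et al.(2026)]{wen} C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.
\bibitem[Wu and Cai(2026)]{wucai} J. Wu and C. Cai. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.
\bibitem[Zhang et al.(2026)]{zhang} S. Zhang, L. Yu, R. Brekelmans, L. Tang, S. Asif, and G. Ver Steeg. Generation order and parallel decoding in masked diffusion models: An information-theoretic perspective. arXiv:2602.00286, 2026.
\end{thebibliography}

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs}

Appendix~\ref{app:local} bounds the local gap. Appendix~\ref{app:sweep} constructs one step of the schedule, and Appendix~\ref{app:schedule} chains the steps. Appendices~\ref{app:endtoend} and~\ref{app:lower} prove the upper and lower bounds on the sampling error.

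\subsection{Locality of mixing and hidden Markov sources}\label{app:local}

For distributions $u,u'$ on $n$ points at total variation $t$, the inequality of \citet{audenaert} gives
\begin{equation}\label{eq:fannes}
|H(u)-H(u')|\le t\log(en/t)\le(2+\log n)\sqrt t.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cm}]
Apply Assumption~\ref{ass:cm} with $A=z\setminus\cN(i,z)$. By \eqref{eq:locexcess}, \eqref{eq:fannes} and Jensen's inequality, $e_{\ploc}(i,z)\le(2+\log|\cV|)(C_0e^{-w/\tau_c})^{1/2}$. The weights $\Wu$ sum to $N$, so $w=\lceil\tau_c\log(C_0N^2(2+\log|\cV|)^2/\eps^2)\rceil$ suffices. If this exceeds $N$, take $w=N$, for which the gap is zero.
\end{proof}

We use the following result of \citet[Theorem~1.3 and Section~4]{golowich}. There are absolute constants $C,c>0$ with this property. In a $\gamma$-observable hidden Markov model with arbitrary time-varying transitions and any initial law, the true filter and the filter started from the uniform law are within $C|\cH|e^{-c\gamma^4K}$ in expected $\ell_1$ distance after $K$ observations.

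\begin{proof}[Proof of Proposition~\ref{prop:hmm}]
Let $A_-,A_+$ be the parts of $\cN(i,z)$ to the left and right of $i$, and let $F_-,F_+$ be the remaining parts of $z$. The hidden state $h_i$ makes the left tokens, $x_i$ and the right tokens conditionally independent. Hence
\begin{align*}
e_{\ploc}(i,z)&\le I(x_i,x_{A_+};x_{F_-}\mid x_{A_-})+I(x_i,x_{F_-\cup A_-};x_{F_+}\mid x_{A_+})\\
&\le I(h_i;x_{F_-}\mid x_{A_-})+I(h_i;x_{F_+}\mid x_{A_+}).
\end{align*}
If $F_-\ne\emptyset$, then $|A_-|=K$ and the first term is at most $I(h_j;x_{F_-}\mid x_{A_-})$, where $j=\max A_-$. The hidden states at visible positions form a Markov chain. Apply the cited result given $x_{F_-}$, starting at position $\max F_-$. It shows that $u=\Prob(h_j\in\cdot\mid x_{F_-\cup A_-})$ is within $\rho=C|\cH|e^{-c\gamma^4K}$, in expected $\ell_1$ distance, of a function of $x_{A_-}$. By Jensen's inequality $u'=\E[u\mid x_{A_-}]$ is equally close to that function, so $\E\TV(u,u')\le\rho$. By \eqref{eq:fannes}, the term is at most $(2+\log|\cH|)\sqrt\rho$.

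The reversed hidden chain is Markov with the same emissions, so the second term obeys the same bound. Thus $\Gap(\ploc)\le2N(2+\log|\cH|)\sqrt\rho$, which gives the stated $K$, capped at $N$. The last claim is the Markov property.
\end{proof}

\subsection{A separated coupling of Bernoulli masks}\label{app:sweep}

Write $\cN^-(i,y)=\cN(i,y)\cap[i-1]$. For both kinds of rule, $\cN^-(i,y)$ depends only on $y\cap[i-1]$. Both are also symmetric: for $i,j\in y$, we have $j\in\cN(i,y)$ exactly when $i\in\cN(j,y)$. Define the \emph{loads}
\[
a(y)=\max_i|\cN^-(i,y)|,\qquad b(y)=\max_j\big|\{l\notin y:\ j\in\cN^-(l,y)\}\big|.
\]
Fix $0<\theta\le1/18$ and $0<p<p'<1$ with $\delta=p'-p\le\theta\min\{p,1-p\}$. Call $y$ \emph{light} if
\[
a(y)\,\delta\le\theta p\qquad\text{and}\qquad b(y)\,\delta\le\theta(1-p).
\]

\begin{definition}[Sweep from $p$ to $p'$]
Given $Z\subseteq[N]$, start with $S=\emptyset$ and write $Y=Z\cup S$. For $i=1,\dots,N$, call $i$ \emph{free} if $S\cap\cN^-(i,Y)=\emptyset$. If $i$ is free and $i\notin Z$, add it to $S$ with probability $r_i\delta/(1-p)$, where
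\[
r_i=1/\max\{c_i,1/2\},\qquad c_i=\Prob(i\text{ is free}\mid Y\cap[i-1]).
\]
Here $c_i$ is the function of $Y\cap[i-1]$ obtained when the input has law $\mu_p$.
\end{definition}

The definition is recursive, since $c_i$ involves only the first $i-1$ stages. Every prefix has positive probability because $2\delta<1-p$. By symmetry of the rule, the output always satisfies $S\cap\cN(i,Y)=\emptyset$ for all $i\in S$.

\begin{lemma}[One sweep]\label{lem:sweep}
Let $Z\sim\mu_p$. Then $\Prob(Y=y)=\mu_{p'}(y)$ for every light $y$. Moreover, for all $i\notin z$,
\[
\Prob(i\in S,\ Z=z,\ Y\text{ light})\le\frac{\delta\,\beta_p(z)}{1-5\theta},\qquad
\Prob(i\in S,\ Y=z+i,\ Y\text{ light})\le\frac{\delta\,\beta_{p'}(z)}{1-5\theta}.
\]
\end{lemma}

\begin{proof}
Fix a light $y$, and evaluate all $c_l$ and $r_l$ at its prefixes.

\emph{Switching.} For $n\le N$ and $s\subseteq y\cap[n]$, let $F_l(s)$ be the indicator of $s\cap\cN^-(l,y)=\emptyset$. The event $l\in Z$ is independent of the first $l-1$ stages. So the probability that $Y\cap[n]=y\cap[n]$ and $S\cap[n]=s$ is
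\[
J(s)=\prod_{l\in s}\delta r_lF_l(s)\prod_{l\in(y\cap[n])\setminus s}p\prod_{l\in[n]\setminus y}\big(1-p-\delta r_lF_l(s)\big).
\]
Remove an element $j$ from $s$. Its own factor changes from at most $\delta r_j$ to $p$, and no other factor indexed by $y$ decreases. A factor with $l\notin y$ changes only if $j\in\cN^-(l,y)$, and it is then multiplied by at least $1-2\delta/(1-p)$. Since $(1-2\delta/(1-p))^{b(y)}\ge1-2\theta$, we get $J(s)\le J(s-j)\,r_j\delta/((1-2\theta)p)$. Summing over $s\ni j$ gives
\begin{equation}\label{eq:switch}
\Prob\big(j\in S\mid Y\cap[n]=y\cap[n]\big)\le\frac{r_j\,\delta}{(1-2\theta)\,p}\qquad(j\le n).
\end{equation}

\emph{The truncation is inactive.} Apply \eqref{eq:switch} with $n=i-1$ and $r_j\le2$, and sum over $j\in\cN^-(i,y)$. This gives $1-c_i\le2\theta/(1-2\theta)<1/2$, so
\begin{equation}\label{eq:r}
r_i=\frac1{c_i}\le\frac{1-2\theta}{1-4\theta}.
\end{equation}
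Therefore $\Prob(i\in Y\mid Y\cap[i-1]=y\cap[i-1])=p+c_ir_i\delta=p'$ for every $i$. This proves the first claim.

\emph{The two weights.} If $Y$ is light, the decision at $i$ was made with $r_i\le1/(1-4\theta)$. The first probability in the statement is thus at most $\mu_p(z)\,\delta/((1-p)(1-4\theta))=\delta\beta_p(z)/(1-4\theta)$. By \eqref{eq:switch} with $n=N$ and \eqref{eq:r}, the second is at most
\[
\mu_{p'}(z+i)\,\frac{\delta}{(1-4\theta)p}=\frac{p'}p\cdot\frac{\delta\beta_{p'}(z)}{1-4\theta}.
\]
Finally, $p'/p\le1+\theta$ and $(1+\theta)/(1-4\theta)\le1/(1-5\theta)$.
\end{proof}

For the $(w,K)$-rule, $c_i$ has a closed form. If $j\in S\cap\cN^-(i,Y)$, then no position in $(j,i)$ is free. The events $\{j\in S\}$, $j\in\cN^-(i,y)$, are therefore disjoint, and on each of them $Y$ agrees with $Z$ on $(j,i)$. On prefixes of a light $y$ we have $c_jr_j=1$, so Bayes' rule gives
\begin{equation}\label{eq:closed}
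c_i=1-\frac\delta{p'}\sum_{j\in\cN^-(i,y)}\Big(\frac p{p'}\Big)^{|(j,i)\cap y|}\Big(\frac{1-p}{1-p'}\Big)^{|(j,i)\setminus y|}.
\end{equation}
Using \eqref{eq:closed} on all prefixes leaves the probability of every run with a light output unchanged. With prefix products, a sweep and its lightness test take $O(NK)$ operations.

\subsection{From sweeps to schedules}\label{app:schedule}

Set $\theta=\eta/18$ and $\Lambda=\log(N/\theta)$, and parametrize the density by $p=1/(1+e^{-\lambda})$. A \emph{load bound} is a bounded function $\phi:\mathbb R\to[1,\infty)$ such that $\log\phi$ is $1$-Lipschitz and, for every $\lambda$,
\begin{equation}\label{eq:load}
\mu_p\big\{y:\ (1-p)\,a(y)\le\phi(\lambda)\ \text{ and }\ p\,b(y)\le\phi(\lambda)\big\}\ge1-\theta/N.
\end{equation}

\begin{lemma}[Chaining]\label{lem:chain}
If $\phi$ is a load bound, there is a separated, $(1+\eta)$-covered schedule with at most $2+\frac2\theta\int_{-\Lambda}^\Lambda\phi(\lambda)\,d\lambda$ steps.
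\end{lemma}

\begin{proof}
\emph{Time grid.} Let $\lambda(t)$ solve $\dot\lambda=\theta/(2\phi(\lambda))$ with $\lambda(1)=-\Lambda$, and let $T$ be the least integer with $\lambda(T)\ge\Lambda$. Then $T$ obeys the stated bound. If $T>N$, the sequential random order proves the lemma, so assume $T\le N$.

The density $P(t)=1/(1+e^{-\lambda(t)})$ satisfies $\dot P=\theta P(1-P)/(2\phi)$. In unit time, each of $\lambda$, $\log P$, $\log(P(1-P))$ and $\log\phi$ changes by at most $\theta/2$. Put $p=P(t)$, $p'=P(t+1)$, $\delta=p'-p$ and $\phi_+=\phi(\lambda(t+1))$. Using $e^{3\theta/2}\le2$, we obtain
\begin{equation}\label{eq:delta}
\delta\le e^\theta\min\{\dot P(t),\dot P(t+1)\},\qquad\frac\delta p\le\frac{\theta(1-p')}{\phi_+},\qquad\frac\delta{1-p}\le\frac{\theta p'}{\phi_+}.
\end{equation}
Thus the sweep from $p$ to $p'$ is defined. By \eqref{eq:load}, its light sets have $\mu_{p'}$-probability at least $1-\theta/N$.

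\emph{Construction.} Draw $\xi$ uniformly from $[0,1)$ and put $p_t=P(\xi+t)$. Draw $z_0\sim\mu_{p_0}$. For $t=1,\dots,T$, obtain $z_t$ from $z_{t-1}$ by the sweep from $p_{t-1}$ to $p_t$. \emph{Accept} if $z_0=\emptyset$, each $z_t$ is light for its sweep, and $z_T=[N]$. The schedule is this chain conditioned on acceptance. It is separated because every sweep is.

\emph{Acceptance.} Fix $\xi$, and let $\sigma_t(y)$ be the probability that $z_t=y$ and $z_1,\dots,z_t$ are light. Then $\sigma_0=\mu_{p_0}$, and Lemma~\ref{lem:sweep} gives $\sigma_t\le\mu_{p_t}$ pointwise by induction. By the same lemma, sweep $t$ with input law $\mu_{p_{t-1}}$ has a non-light output with probability at most $\theta/N$. So the first non-light output occurs at step $t$ with probability at most $\theta/N$. Also $p_0\le\theta/N$ and $1-p_T\le\theta/N$, which give $\Prob(z_0\ne\emptyset)\le\theta$ and $\sum_{y\ne[N]}\sigma_T(y)\le\theta$. Acceptance therefore has probability at least $1-3\theta$.

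\emph{Coverage.} Since $\sigma_{t-1}\le\mu_{p_{t-1}}$, Lemma~\ref{lem:sweep} and \eqref{eq:delta} give
\[
\Prob(\text{accept},\ i\in S_t,\ z_{t-1}=z\mid\xi)\le\frac{e^\theta}{1-5\theta}\,\dot P(\xi+t-1)\,\beta_{P(\xi+t-1)}(z).
\]
Sum over $t$, integrate over $\xi$, and divide by the acceptance probability:
\[
W^-(i,z)\le\frac{e^\theta}{(1-3\theta)(1-5\theta)}\int_0^T\dot P(t)\,\beta_{P(t)}(z)\,dt\le\frac{\Wu(i,z)}{1-9\theta}\le(1+\eta)\Wu(i,z).
\]
For $W^+$, use the second inequality of Lemma~\ref{lem:sweep} and the right endpoint in \eqref{eq:delta}. The integral then runs over $[1,T+1]$ and has the same bound.
\end{proof}

\begin{lemma}[Loads on a sequence]\label{lem:load}
Let $L=\log(N^2/\theta)$, $v=we^{-|\lambda|}$ and $\ell=\min\{w,\,L/\max\{1,\log(1/v)\}\}$. Then $\phi(\lambda)=8(1+\min\{K,v\}+\ell)$ is a load bound for the $(w,K)$-rule.
\end{lemma}

\begin{proof}
Each summand is bounded and has a $1$-Lipschitz logarithm, so the same holds for $\phi$. Note that $w\min\{p,1-p\}\le v$, $a(y)\le K\le w$, $b(y)\le w$ and $Ne^{-L}=\theta/N$.

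\emph{Case $v\le K$.} Call a position \emph{rare} if it lies in $y$ when $p\le1/2$, or outside $y$ when $p>1/2$. The number of rare positions in an interval of length $w$ is binomial with mean at most $v$. Let $n=\lfloor\phi\rfloor\ge7+8v+\ell$. If $\ell=w$, this number cannot reach $n$. Otherwise it reaches $n$ with probability at most
\[
(ev/n)^n\le\min\{1/e,v\}^{\ell}=e^{-L}.
\]
So, except with probability $Ne^{-L}$, all such intervals have fewer than $\phi$ rare positions. For $p\le1/2$ this gives $a(y)\le\phi$, and $p\,b(y)\le v\le\phi$. For $p>1/2$ it gives $b(y)\le\phi$, and $(1-p)a(y)\le v\le\phi$.

\emph{Case $v>K$.} Here $a(y)\le K\le\phi$ and $\ell=\min\{w,L\}$. If $w\le L$, then $b(y)\le w\le\phi$. Otherwise let $n=\lceil(2K+8L)/p\rceil$. If $b(y)\ge n$, some interval of length $n$ contains fewer than $K\le np/2$ elements of $y$. By the Chernoff bound this has probability at most $Ne^{-np/8}\le Ne^{-L}$. On the complement, $p\,b(y)\le2K+8L\le\phi$.
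\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
If $\eta<1/N$, the sequential random order suffices. Otherwise $\Lambda\le L=O(\log N)$. For (b), the constant $\phi=\Delta$ is a load bound. For (a), use Lemma~\ref{lem:load} and
\[
\int_0^\infty\min\{K,v\}\,d\lambda=K\log\frac{ew}K,\qquad
\int_0^\Lambda\ell\,d\lambda\le L\log w+\int_0^L\min\{w,L/s\}\,ds=L(1+2\log w).
\]
Lemma~\ref{lem:chain} gives both step counts. The running time follows from \eqref{eq:closed}, since each attempt is accepted with probability at least $5/6$.
\end{proof}

\subsection{End-to-end guarantees}\label{app:endtoend}

\begin{proof}[Proof of Theorem~\ref{thm:endtoend}]
For a fixed chain the output law is $q(x)=\prod_t\prod_{i\in S_t}f(x_i\mid i,z_{t-1},x_{z_{t-1}})$, so
\[
\KL(\pi\Vert q)=\sum_t\sum_{i\in S_t}\big[e_f(i,z_{t-1})+H(x_i\mid x_{z_{t-1}})\big]-H(x).
\]
Since conditioning reduces entropy, the chain rule gives $H(x)\ge\sum_t\sum_{i\in S_t}H(x_i\mid x_{z_t-i})$. Separation gives $\cN(i,z_t-i)=\cN(i,z_t)\subseteq z_{t-1}$, and hence $H(x_i\mid x_{z_{t-1}})\le H(x_i\mid x_{\cN(i,z_t-i)})$. By \eqref{eq:locexcess},
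\[
\KL(\pi\Vert q)\le\sum_t\sum_{i\in S_t}\big[e_f(i,z_{t-1})+e_{\ploc}(i,z_t-i)\big].
\]
The expectation of the right side over the chain is $\sum_{i,z}[W^-e_f+W^+e_{\ploc}](i,z)$. Both excesses are nonnegative, so coverage bounds this by $(1+\eta)(\Gap(f)+\Gap(\ploc))$. Convexity gives $\KL(\pi\Vert\palg)\le\E\KL(\pi\Vert q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Combine Theorems~\ref{thm:schedule}(a) and~\ref{thm:endtoend} with Propositions~\ref{prop:cm} and~\ref{prop:hmm} at accuracy $\eps/2$. In (i), use $K=w$ and $\log N\log(ew)\le w+\log N\log\log N$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

Both sources have the following form. A token consists of a label $o_i$ and a bit, and the labels are i.i.d.\ with law $\varrho$ along $\mathbb Z$. The labels designate disjoint finite sets of at least two positions, called \emph{words}. Whether a set is a word depends only on its own labels. Given the labels, the bits are independent and fair, except that each word is conditioned to have even parity.

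Any proper subset of a word carries uniform bits. Hence
\begin{equation}\label{eq:marginal}
\pi(x_z)=2^{\#\{\text{words contained in }z\}}\prod_{i\in z}\frac{\varrho(o_i)}2
\end{equation}
if all words contained in $z$ are even, and $\pi(x_z)=0$ otherwise. In any context of positive probability, the label at $i$ therefore has law $\varrho$. Its bit is fair unless the label completes a word contained in $z+i$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Source.} Labels are uniform on $\{\langle,\circ,\rangle\}$, and a word is an interval of length at least two labeled $\langle\,\circ\cdots\circ\,\rangle$. Such intervals are disjoint. A seventh symbol $\bot$ has probability zero. By \eqref{eq:marginal}, hiding tokens beyond distance $d$ changes the conditional at $i$ only if the $d$ labels on one side of $i$ are all $\circ$. This has probability at most $2\cdot3^{-d}\le2e^{-d}$, which verifies Assumption~\ref{ass:cm}.

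\emph{Word counts.} In this proof let $L=\log N$ and $B=\log(L/16)$. For $k\ge2$, let $n_k(z,x)$ count the blocks $((j-1)k,jk]\subseteq z$ that are words. For independent $z\sim\mu_p$ and $x\sim\pi$, this count is binomial with mean
\[
M_k(p)=\lfloor N/k\rfloor(p/3)^k.
\]
Call $(z,x_z)$ \emph{deficient} if some $2\le k\le L$ has $M_k(|z|/N)\ge N^{0.7}$ and $n_k(z,x)<(1-N^{-0.2})M_k(|z|/N)$. Under $\mu_{m/N}$ the size $m$ is a mode, so it has probability at least $1/(N+1)$. For a uniform $m$-set $z$, the Chernoff bound therefore gives
\begin{equation}\label{eq:deficient}
\Prob\big((z,x_z)\text{ is deficient}\big)\le L(N+1)e^{-N^{0.3}/2}\le N^{-2}\qquad(0\le m\le N).
\end{equation}
For $s\in[1,L/16]$, put $k_s=\lfloor L/(8s)\rfloor$ and $\bar M_s=M_{k_s}(e^{-s})$. Then $k_s\ge\max\{2,L/(16s)\}$. Also $k_s(s+\log3)\le0.27L$, so $\bar M_s\ge N^{0.7}$ for large $N$.

\emph{Denoiser.} Define a nonnegative cost, which depends on $x$ only through $x_{z+i}$:
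\[
A(i,z,x)=\sqrt N\,\mathbf 1\{(z,x_z)\text{ deficient}\}+\frac1B\int_1^{L/16}\mathbf 1\{|z|<e^{-s}N\}\,\frac{n_{k_s}(z+i,x)-n_{k_s}(z,x)}{\bar M_s}\,\frac{ds}s.
\]
Let $\bar A=\sum_{i,z}\Wu(i,z)\,\E_\pi A(i,z,x)>0$ be the expected total cost along a uniformly random order. By \eqref{eq:deficient}, the first term contributes at most $N^{-1/2}$. For fixed $s$, the increments in the second term telescope to the count on a uniform set of size $m=\lceil e^{-s}N\rceil$. That count has mean at most
\[
M_{k_s}(m/N)\le\bar M_s(1+e^s/N)^{k_s}\le\bar M_s(1+N^{-1/2}).
\]
Since $ds/(Bs)$ is a probability measure on $[1,L/16]$, we get $\bar A\le1+2N^{-1/2}$.

On contexts of positive probability, set
\[
f(x_i\mid i,z,x_z)=e^{-\zeta A(i,z,x)/\bar A}\,\pi(x_i\mid x_z)\qquad(x_i\ne\bot),
\]
and give the remaining mass to $\bot$. Define $f$ arbitrarily elsewhere. Then $\Gap(f)=\zeta$.

\emph{Output probabilities.} Fix a strategy, its seed, and $x\in\supp\pi$. There is exactly one chain along which the strategy can output $x$. Call a word of $x$ \emph{rushed} if the step that completes it commits at least two of its positions, and let $R$ be the number of rushed words. By \eqref{eq:marginal}, the product of the true conditionals along the chain contains a factor $2$ for exactly the words that are not rushed. The probability $q(x)$ of outputting $x$ therefore satisfies
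\begin{equation}\label{eq:ratio}
\log\frac{\pi(x)}{q(x)}=R\log2+\frac\zeta{\bar A}\,\Sigma\ \ge0,\qquad\Sigma=\sum_t\sum_{i\in S_t}A(i,z_{t-1},x).
\end{equation}

\emph{Every short chain is costly.} Let $\Xi=\exp(LB/(128T))$. Since $T\ge\log L\ge B$, we have $\Xi\le N^{1/128}$. Suppose that $([N],x)$ is not deficient. We claim that \eqref{eq:ratio} is at least $(1-3N^{-0.2})\zeta\Xi$. If $R\ge\sqrt N$, this follows from $\zeta\le N^{1/4}$. If some $(z_t,x_{z_t})$ is deficient, then $z_t\ne[N]$, so a commit is made from it and $\Sigma\ge\sqrt N$, which also suffices. Assume that neither occurs.

For each $s$, let $z^+$ be the first set of the chain with $|z^+|\ge e^{-s}N$. Write $|z^+|=e^{-s^+}N$, so $0\le s^+\le s$. Every counted word in $z^+$ that is not rushed was completed by a single commit from a set of size below $e^{-s}N$. Summed over the chain, the integrand of $A$ at $s$ is thus at least
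\[
\frac{n_{k_s}(z^+,x)-R}{\bar M_s}\ge(1-N^{-0.2})\,e^{k_s(s-s^+)}-N^{-0.2}\ge(1-2N^{-0.2})\,e^{k_s(s-s^+)}.
\]
Here we used that $z^+$ is not deficient and that $M_{k_s}(e^{-s^+})=\bar M_se^{k_s(s-s^+)}\ge N^{0.7}$.

Let $g=B/(2T)\le1$. As $s$ varies, $s^+$ takes at most $T$ values. So the set where $s^+\ge e^{-g}s$ lies in $T$ intervals of the form $[s^+,e^gs^+]$, and its $ds/s$-measure is at most $Tg=B/2$. Outside this set,
\[
k_s(s-s^+)\ge\frac L{16}(1-e^{-g})\ge\frac{Lg}{32}.
\]
The mean of $k_s(s-s^+)$ under $ds/(Bs)$ is therefore at least $Lg/64=\log\Xi$. Jensen's inequality gives $\Sigma\ge(1-2N^{-0.2})\Xi$, and the bound on $\bar A$ proves the claim.

\emph{Averaging over the seed.} These bounds hold for every seed. Hence $\palg\le\pi$ on $\supp\pi$. By \eqref{eq:deficient}, we also have $\palg\le\exp(-(1-3N^{-0.2})\zeta\Xi)\,\pi$ on a set of $\pi$-probability at least $1-N^{-2}$. Both conclusions follow, since $B\ge\frac12\log L$ for large $N$.
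\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Source.} Let $D=\lfloor(\tau_c/8)\log N\rfloor$. Labels lie in $\{-D,\dots,D\}$, and each nonzero label has probability $u=N^{-1/8}/(2D)$. A word is a pair $i\ne j$ with $o_i=j-i=-o_j$. Such pairs are disjoint, and $|\cV|=4D+2\le N$. All conditionals at $i$ agree on the tokens with label $0$, so any two are within total variation $N^{-1/8}$. This is at most $e^{-d/\tau_c}$ for $d\le D$. Tokens beyond distance $D$ have no influence, so Assumption~\ref{ass:cm} holds with $C_0=1$.

\emph{Collisions.} Fix the seed and $m=\lfloor N/D\rfloor$ disjoint intervals of length $D$. Since $T<D$, each interval has a step that commits at least two of its positions. At the first such step, \emph{test} the leftmost two. The tests of a step are determined before its tokens are drawn. If the current context has positive probability, each tested pair becomes an odd word with probability $u^2/2$, independently of the other pairs.

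Let $J_t$ be the number of tests up to step $t$. Then $\mathbf 1\{\pi(x_{z_t})>0\}\,(1-u^2/2)^{-J_t}$ is a supermartingale, and $J_T=m$. For large $N$,
\[
\palg(\supp\pi)\le e^{-mu^2/2}\le\exp\big(-N^{3/4}/(16D^3)\big)\le\exp(-N^{0.1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Sufficiency follows from Corollary~\ref{cor:upper}(i) with $\eta=1$ and $\eps=1/N$, and Pinsker's inequality. By Theorem~\ref{thm:lower}(b), a sufficient budget is $\Omega(\tau_c\log N)$. Suppose that $T=o(\log N\log\log N)$ along a subsequence. After adding empty steps we may assume $T\ge\log\log N$. In Theorem~\ref{thm:lower}(a), take $\zeta=\exp(-\log N\log\log N/(512T))$. Along the subsequence, $\Gap(f)\to0$ while $\Gamma\to\infty$, so $\TV(\pi,\palg)\to1$ for all strategies. Such a budget is not sufficient.
\end{proof}

\end{document}
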